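\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\nc}{\newcommand}
\nc{\I}{{\mathbf 1}}
\nc{\R}{{\mathbb R}}
\nc{\C}{{\mathbb C}}
\nc{\N}{{\mathbb N}}
\nc{\Z}{{\mathbb Z}}
\nc{\te}{{\mathrm{e}}}
\nc{\ti}{{\mathrm{i}}}
\nc{\D}{{\mathrm{d}}}
\nc{\BP}{\mathbb{P}}
\nc{\BE}{\mathbb{E}}
\nc{\cL}{{\mathcal L}}
\nc{\cP}{{\mathcal P}}
\nc{\cT}{{\mathcal T}}
\nc{\eps}{\varepsilon}
\nc{\la}{\langle}
\nc{\ra}{\rangle}
\DeclareMathOperator{\BV}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cum}{Cum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
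\numberwithin{equation}{section}

\begin{document}

\title{A central limit theorem for many small wave vectors and the null distribution of a test for hyperuniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Klatt, Last and Henze base their likelihood ratio test for hyperuniformity on a central limit theorem (CLT) for the empirical Fourier transform at finitely many wave vectors with distinct limits. The test itself uses a growing number of wave vectors, and these accumulate at the origin, where the limit in that theorem degenerates. We prove a CLT that allows for both features. It holds uniformly over events defined by boundedly many polynomial inequalities of bounded degree. It covers Brillinger mixing processes away from the zeros of the structure factor, and two classes of hyperuniform processes down to wave numbers of the order of the inverse system size. As an application, we determine the limiting null distribution of the test statistic, so far known only from simulations. If the hyperuniformity exponent is at most half the dimension, this is $\frac12\delta_0+\frac12\chi^2_1$. Otherwise it is the law of the supremum of an explicit random series. In neither case does it have the conjectured fractional $\chi^2$ form.
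\end{abstract}

\section{Introduction}

A stationary point process on $\R^d$ with integrable correlations is {\em hyperuniform} if its structure factor $S$ vanishes at the origin. Klatt, Last and Henze \cite{KLH} proposed to test this property from a single pattern in a cube of side length $r$. They treat the scattering intensities at all commensurable wave vectors in a small ball as independent exponential variables with means $s+t\|k\|^\alpha$, and they test $s=0$ by the likelihood ratio. The null distribution of the statistic is fitted to simulations.

The mathematical basis of this procedure is \cite[Theorem 4.1]{KLH}. For a Brillinger mixing process, it states that the empirical Fourier transforms $T_r(k)$ at a fixed number of wave vectors with distinct limits are asymptotically independent and Gaussian, with variances proportional to $S(k)$. This does not reach the situation of the test, for two reasons. First, the number of wave vectors in the test tends to infinity, and neighboring ones are at a distance of order $1/r$. Second, under the null hypothesis the relevant transforms tend to zero, so that one has to study $T_r(k)/\sqrt{S(k)}$ as $k\to0$.

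Other Fourier CLTs share the first restriction. They go back to Brillinger \cite{Br72,Br82}; see \cite{SW} for nonlinear time series and \cite{YG,BYY} for spatial point processes. Bj\"orklund \cite{Bj1} replaces the cumulant conditions by completely positive entropy and obtains the CLT at almost every fixed wave vector. In the test that he derives from it \cite{Bj2}, the window, the number of wave vectors and their length are sent to their limits one after another, and joint limits are left open. At the scale $1/r$, Gaussian limits for finitely many linear statistics are known under Brillinger mixing if $\alpha<d$ \cite{MBL}, under an integral identity for the correlation functions \cite{KY}, and for determinantal processes \cite{So}. A growing number of Fourier coefficients has been treated in exactly solvable models such as the circular unitary ensemble \cite{JL}.

In this paper we remove both restrictions at once. Section \ref{s2} introduces the notion of approximation that we use in growing dimension. Section \ref{s3} controls the covariance matrix of the normalized transforms. Section \ref{s4} contains the main result, Theorem \ref{clt}. Under Brillinger mixing alone, and away from the zeros of $S$, it gives a Gaussian approximation for any $o(r^{d/2})$ transforms and for any $o(r^d)$ squared moduli. Both orders are optimal for every such process. For hyperuniform processes with rapidly decaying cumulants and $\alpha=2$, the same orders are attained with a suitable taper, down to wave numbers of order $1/r$. The theorem also covers determinantal processes with long-range correlations.

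Section \ref{s5} deals with the independence of the scattering intensities. Here the boundary of the cube causes a further threshold, of order $r^3$. In Section \ref{s6} we find the limiting null distribution of the likelihood ratio statistic, a problem left open in \cite{KLH}. We do so in the exponential model and for actual point patterns. The longer proofs are collected in the appendices.

Several of our tools have a history. The decomposition of a Gaussian polynomial into nearly Gaussian factors is due to Kane \cite{Ka} and De and Servedio \cite{DS}; see also \cite{HMP,Jo}. Kane used it to pass from moments to distributions, a step that is also studied in \cite{HKK}. We adapt this idea to dependent squared Gaussian variables by means of Appell polynomials \cite{AT}. Lemma \ref{sumrule} is a sum rule of the type known for charged fluids \cite{Ma} and assumed in \cite{KY}. Lemma \ref{ldpp} is a multilinear version of the cumulant bounds in \cite{So,BD}. The two limit laws in Section \ref{s6} are relatives of those of Chernoff \cite{Ch} and of Crainiceanu and Ruppert \cite{CR}.

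\section{Preliminaries}\label{s2}

Let $\eta$ be a stationary simple point process on $\R^d$ with intensity $\gamma>0$ whose counts in bounded sets have all moments. Write $\eta(f):=\sum_{x\in\eta}f(x)$ and $W_r:=[-r/2,r/2]^d$. Let $\beta^!_m$ be the $m$-th reduced factorial cumulant measure of $\eta$. We always assume that $\beta_2^!$ has finite total variation, so that the {\em structure factor}
\[
S(k):=1+\gamma^{-1}\int\te^{-\ti\la k,y\ra}\,\beta^!_2(\D y)
\]
is bounded and continuous. The process is {\em Brillinger mixing} if all total variation measures $|\beta^!_m|$, $m\ge2$, are finite. It has {\em rapidly decaying cumulants} if, in addition, these measures have moments of all orders.

Under Brillinger mixing, the partition formula for cumulants \cite[Subsection 11.2]{KLH} gives, for bounded integrable $g_1,\dots,g_m\colon\R^d\to\C$,
\begin{align}\label{ecum}
\Cum(\eta(g_1),\dots,\eta(g_m))=\iint g_m(x)\prod_{j<m}g_j(x+y_j)\,\D x\,\nu_m(\D y).
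\end{align}
Here $\nu_m$ is a finite signed measure with $\nu_m(\{0\})=\gamma$. It is the sum of this atom and of finitely many linear images of $\beta^!_2,\dots,\beta^!_m$. For $u_1+\dots+u_m=0$ define the {\em polyspectrum}
\[
F_m(u_1,\dots,u_m):=\int\te^{-\ti\sum_{j<m}\la u_j,y_j\ra}\,\nu_m(\D y).
\]
Put $\check g(u):=(2\pi)^{-d}\int g(x)\te^{\ti\la u,x\ra}\,\D x$. If the $\check g_j$ are integrable, then \eqref{ecum} equals
\begin{align}\label{ecumF}
(2\pi)^d\int F_m(u_1,\dots,u_m)\prod_{j\le m}\check g_j(u_j)\,\D u_1\cdots\D u_{m-1},\qquad u_m:=-\sum_{j<m}u_j.
\end{align}
In particular, $F_m$ is symmetric. For $m=2$ these formulas need no mixing assumption, and $F_2(u,-u)=\gamma S(u)$.

Given a bounded integrable {\em taper} $h\ge0$, the {\em empirical Fourier transform} is
\[
T_r(k):=\eta(f_k)-\BE\eta(f_k),\qquad f_k(x):=r^{-d/2}h(x/r)\te^{-\ti\la k,x\ra}.
\]
We evaluate it on a finite set $K_r\subset\R^d$ with $K_r\cap(-K_r)=\emptyset$, and we write $n=n_r:=|K_r|\ge 1$ and $\pm K_r:=K_r\cup(-K_r)$.

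Let $U_r$ and $V_r$ be random vectors of the same dimension, which may depend on $r$; we identify $\C^n$ with $\R^{2n}$. We write $U_r\approx V_r$ if, for each $q\in\N$,
\begin{align}\label{eapprox}
\lim_{r\to\infty}\sup_{P_1,\dots,P_q}\Big|\BP\Big(\max_{i\le q}P_i(U_r)\le0\Big)-\BP\Big(\max_{i\le q}P_i(V_r)\le0\Big)\Big|=0,
\end{align}
where the $P_i$ range over all real polynomials of degree at most $q$. Their coefficients are unrestricted, and they may involve all coordinates. Thus \eqref{eapprox} covers all half-spaces and ellipsoids, and the distribution functions of all polynomial statistics of bounded degree. The relation is transitive, and it is preserved by affine maps depending on $r$. In fixed dimension, $U_r\approx V_r$ and $V_r\overset{d}{\to}V$ imply $U_r\overset{d}{\to}V$.

For a tensor $a$, let $\|a\|$ be the Euclidean norm of its entries. With $\Cum_m(U)$ denoting the tensor of joint cumulants of order $m$ of the coordinates of $U$, set
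\[
\delta_m(U,V):=\|\Cum_m(U)-\Cum_m(V)\|.
\]
Unspecified limits refer to $r\to\infty$, and the index $r$ is often omitted. Positive constants $c,C$ may depend on the hypotheses and on the orders $m,q$, but not on $r$ or on individual wave vectors. We write $x\asymp y$ for $cy\le x\le Cy$.

\section{Asymptotic covariance structure}\label{s3}

We use two tapers, each with its own lattice of wave vectors:
\begin{align*}
&\text{the {\em cubic taper}}&&h=\I_{W_1},&&K_r\subset(2\pi/r)\Z^d,\\
&\text{the {\em Hann taper}}&&h(x)=\I_{W_1}(x)\prod_{j\le d}\cos^2(\pi x_j),&&K_r\subset(6\pi/r)\Z^d.
\end{align*}
For the Hann taper, $f_k$ coincides on $W_r$ with a trigonometric polynomial whose wave vectors lie in $k+(2\pi/r)\{-1,0,1\}^d$. Hence, for both tapers, the functions $f_k$, $k\in\pm K_r$, are orthogonal and have integral zero, so that $T_r(k)=\eta(f_k)$. For the Hann taper, their gradients are orthogonal as well.

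We consider the conditions
\begin{gather}
\inf_r\min_{k\in K_r}S(k)>0,\label{epos}\\
S(k)\asymp\min(1,\|k\|^\alpha),\quad k\in\R^d,\quad\text{for some }\alpha\in(0,2].\label{ealpha}
\end{gather}
The following result is proved in Subsection \ref{a1}.

\begin{proposition}\label{pcov}
Assume \eqref{epos} for the cubic taper, or \eqref{ealpha} for the Hann taper. Then, for large $r$ and uniformly in $a_k\in\C$,
\[
\BE\Big|\sum_{k\in\pm K_r}a_kT_r(k)\Big|^2\asymp\sum_{k\in\pm K_r}|a_k|^2S(k).
\]
\end{proposition}

We also need the individual covariances. For $d=1$, the Hann taper satisfies $\check h(v)=2\pi\sin(v/2)/(v(4\pi^2-v^2))$. In general, therefore,
\begin{align}\label{ehann}
|\check h(v)|+\|\nabla\check h(v)\|\le C\prod_{j\le d}(1+|v_j|)^{-3},\qquad\check f_k(u)=r^{d/2}\check h(r(u-k)).
\end{align}

\begin{proposition}\label{pentries}
Let $k,\ell\in\pm K_r$.
\begin{enumerate}
\item[(i)] Take the cubic taper and assume $\int\|y\|^p\,|\beta_2^!|(\D y)<\infty$ for some $p\in(0,1]$. Then $R_{k\ell}:=\BE T_r(k)\overline{T_r(\ell)}-\I\{k=\ell\}\gamma S(k)$ satisfies $|R_{k\ell}|\le Cr^{-p}$ and $\sum_\ell|R_{k\ell}|^2\le Cr^{-p}$.
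\item[(ii)] Take the Hann taper and assume $|S(u)-t\|u\|^2|\le C\|u\|^4$ on $\R^d$. Then
\[
\BE T_r(k)\overline{T_r(\ell)}=\I\{k=\ell\}\,\gamma t\Big(\frac38\Big)^d\Big(\|k\|^2+\frac{4\pi^2d}{3r^2}\Big)+O(\|k\|^2\|\ell\|^2).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{ecum},
\begin{align}\label{eR}
R_{k\ell}=-\int\te^{-\ti\la k,y\ra}\,r^{-d}\int_{W_r\setminus(W_r-y)}\te^{\ti\la\ell-k,x\ra}\,\D x\,\nu_2(\D y).
\end{align}
The set $W_r\setminus(W_r-y)$ has volume at most $Cr^d(\|y\|/r)^p$. This gives the first bound. The second follows from the Cauchy--Schwarz inequality in $y$ and Bessel's inequality in $x$.

(ii) Use \eqref{ecumF} with $m=2$. The part $t\|u\|^2$ of $S(u)$ contributes $\gamma t\int\la\nabla f_k,\nabla\bar f_\ell\ra\,\D x$, which is the main term. Since $\|u\|\le\|k\|(1+r\|u-k\|)$, \eqref{ehann} gives $\int\|u\|^4|\check f_k(u)|^2\,\D u\le C\|k\|^4$. The Cauchy--Schwarz inequality now bounds the remainder.
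\end{proof}

\begin{remark}
Formula \eqref{eR} is the familiar edge effect \cite{Gu}, and it explains the change of taper. For the Ginibre process it gives $R_{kk}\asymp1/r$ for small $k$, which dominates $S(k)\asymp\|k\|^2$ whenever $\|k\|=o(r^{-1/2})$. This effect is absent on the torus, where the simulations of \cite{KLH} were carried out.
\end{remark}

\section{A central limit theorem}\label{s4}

We work in one of three settings.
\begin{enumerate}
\item[(I)] $\eta$ is Brillinger mixing, the taper is cubic, and \eqref{epos} holds.
\item[(II)] $\eta$ has rapidly decaying cumulants, \eqref{ealpha} holds with $\alpha=2$, the taper is the Hann taper, and the sets $K_r$ lie in a fixed ball.
\item[(III)] $\eta$ is determinantal with a Hermitian, locally trace class kernel, \eqref{ealpha} holds, and the taper is the Hann taper.
\end{enumerate}
In (II) and (III) the process is hyperuniform, and $K_r$ may contain the shortest vectors of its lattice. No mixing is assumed in (III). Put
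\[
\rho_r:=\frac{n_r}{r^d}\quad\text{in (I) and (II)},\qquad\rho_r:=\frac1{r^d}\sum_{k\in K_r}\frac1{S(k)}\quad\text{in (III)}.
\]
Let $\xi_k:=T_r(k)/\sqrt{S(k)}$ and $\xi:=(\xi_k)_{k\in K_r}$. Let $Z$ be a centered Gaussian vector in $\C^n=\R^{2n}$ with the same covariance matrix as $\xi$. We write $|\xi|^2:=(|\xi_k|^2)_{k\in K_r}$, and similarly for $Z$. Let $X$ be a vector of independent exponential variables with means $\BE|\xi_k|^2$, and set
\[
\Delta_r:=\sum_{k,\ell\in\pm K_r,\;k\ne\ell}|\BE\xi_k\bar\xi_\ell|^4.
\]

\begin{theorem}\label{clt}
In each of the settings (I), (II) and (III), the following holds.
\begin{enumerate}
\item[(a)] If $n_r\rho_r\to0$, then $\xi\approx Z$.
\item[(b)] If $\rho_r\to0$, then $|\xi|^2\approx|Z|^2$.
\item[(c)] If $\rho_r\to0$, then $|\xi|^2\approx X$ holds if and only if $\Delta_r\to0$.
\end{enumerate}
\end{theorem}

In (I) and (II), the conditions in (a) and (b) read $n_r=o(r^{d/2})$ and $n_r=o(r^d)$. In (I) they cannot be relaxed, whatever the process.

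\begin{proposition}\label{psharp}
For every Brillinger mixing process there are sets $K_r$ as in (I) with $n_r\asymp r^{d/2}$ for which $\xi\approx Z$ fails, and such sets with $n_r\asymp r^d$ for which $|\xi|^2\approx|Z|^2$ fails.
\end{proposition}

The theorem rests on two results that do not involve point processes. The first is a method of cumulants in growing dimension.

\begin{proposition}\label{pmethod}
Let $G=G_r$ be centered real Gaussian vectors whose covariance matrices have all eigenvalues in $[c,C]$. Let either $V=G$, or let $G$ have even dimension and $V=(G_{2j-1}^2+G_{2j}^2)_j$. Let $U=U_r$ have all moments, and suppose that $\limsup\delta_m(U,V)<\infty$ for each $m\ge1$. Then $U\approx V$ if and only if $\delta_m(U,V)\to0$ for each $m\ge1$.
\end{proposition}

The second applies to arbitrary centered complex variables $\xi_k$, $k\in\pm K_r$, with $\xi_{-k}=\bar\xi_k$. We define $Z$, $X$ and $\Delta_r$ as above.

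\begin{proposition}\label{pdiagram}
Let $\eps_k=\eps_{-k}>0$ be weights such that $\rho_r:=\sum_{k\in K_r}\eps_k$ is bounded. Suppose that, uniformly in $a_k\in\C$ and $k_2,\dots,k_m\in\pm K_r$,
\begin{gather}
\BE\Big|\sum_{k\in\pm K_r}a_k\xi_k\Big|^2\asymp\sum_{k\in\pm K_r}|a_k|^2,\label{R1}\\
\sum_{k_1\in\pm K_r}|\Cum(\xi_{k_1},\dots,\xi_{k_m})|^2\le C_m\,\eps_{k_3}\cdots\eps_{k_m},\qquad m\ge3.\label{R2}
\end{gather}
Then, for each $m\ge1$,
\begin{align}\label{ethree}
\delta_m(\xi,Z)^2\le Cn_r\rho_r,\qquad\delta_m(|\xi|^2,|Z|^2)\le C\rho_r,\qquad\delta_m(|Z|^2,X)^2\le C\Delta_r,
\end{align}
and statements (a)--(c) of Theorem \ref{clt} hold.
\end{proposition}

These four results are proved in Subsections \ref{a2}--\ref{a5}.

\begin{remark}
Theorem 4.1 of \cite{KLH} is recovered for every bounded integrable taper, without the moment condition on $\beta_2^!$ and the regularity of $h$ assumed there. Indeed, let $n$ be fixed and let the $2n$ vectors in $\pm K_r$ have distinct limits. We have
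\[
\BE T_r(k)\overline{T_r(\ell)}=\int\te^{-\ti\la k,y\ra}\int h(x+y/r)h(x)\te^{\ti r\la\ell-k,x\ra}\,\D x\,\nu_2(\D y).
\]
By continuity of translations in $L^2$ and the Riemann--Lebesgue lemma, this equals $\I\{k=\ell\}\gamma S(k)\int h^2+o(1)$. Coordinates with $S(k)\to0$ vanish in the limit. The others satisfy \eqref{R1} and, by \eqref{eholder} below, \eqref{R2} with $\eps_k=r^{-d}$. The real variable $T_r(0)$ can be included as one more coordinate in Proposition \ref{pmethod}.
\end{remark}

\begin{example}
The Ginibre process has $S(k)=1-\te^{-\|k\|^2/4}$ and cumulant densities with Gaussian decay, so it falls under (II). The Fermi-sphere process is the determinantal process whose kernel is the Fourier projection onto a ball $B$. Here $1-S(k)$ is the volume fraction of $B\cap(B+k)$ in $B$, so it falls under (III) with $\alpha=1$. In (III), if $\alpha<d$ and all wave vectors are shorter than $k_<=k_<(r)$, then $\rho_r\le Ck_<^{d-\alpha}$. Part (b) then applies as soon as $k_<\to0$.
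\end{example}

\section{Asymptotic behavior of the scattering intensity}\label{s5}

Let $E=(E_k)$ denote a vector of independent standard exponential variables. For the cubic taper, the {\em scattering intensity} is $\mathcal S_r(k):=r^d|T_r(k)|^2/\eta(W_r)$, where $1/0:=0$.

\begin{corollary}\label{cscatt}
In setting (I), assume $\int\|y\|^p\,|\beta^!_2|(\D y)<\infty$ for some $p\in(0,1]$. If $n_r=o(r^{\min(d,3p)})$, then
\[
(\mathcal S_r(k))_{k\in K_r}\approx\big(\gamma^{-1}\BE|T_r(k)|^2\,E_k\big)_{k\in K_r}.
\]
If also $n_r=o(r^{2p})$, the right-hand side may be replaced by $(S(k)E_k)_{k\in K_r}$.
\end{corollary}

\begin{proof}
By Proposition \ref{pentries}(i), $\Delta_r\le Cnr^{-3p}$, and replacing the means by $S(k)$ changes each cumulant tensor by $O(\sqrt n\,r^{-p})$. So $U:=(|T_r(k)|^2/\gamma)_k$ satisfies $U\approx V$, where $V$ is the respective right-hand side. It remains to deal with the factor $\zeta:=\gamma r^d/\eta(W_r)$. Since $\BV\eta(W_r)=O(r^d)$, we have $\sqrt n(\zeta-1)\to0$ in probability.

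Let $P=P_r$ have degree at most $q$ and $\BE P(V)^2=1$. For $|z|\le1/2$, the density of $(1+z/\sqrt n)V$ with respect to the law of $V$ has second moment $(1-z^2/n)^{-n}\le4/3$. Hence $P((1+z/\sqrt n)V)$ is tight, and so is $P((1+z/\sqrt n)U)$. Interpolation at $q+1$ values of $z$ shows that the coefficients of this polynomial in $z$ are tight. Therefore $P(\zeta U)-P(U)\to0$ in probability. By $U\approx V$ and the inequality \eqref{eCW} below, $P(\zeta U)$ and $P(U)$ have the same sign with probability tending to one.
\end{proof}

\begin{example}
For $p=1$ the order $r^{\min(d,3)}$ is optimal for $|\xi|^2\approx X$. If $d\le3$, this follows from the proof of Proposition \ref{psharp}. Let $d\ge4$, and let $\eta$ be the union of a unit-rate Poisson process and its translate by the first unit vector. Then $S(k)=1+\cos k_1$. Take $K_r=(2\pi/r)(\{1,\dots,\lfloor r/2\pi\rfloor\}^3\times\{0\}^{d-3})$. If $k,\ell\in K_r$ differ exactly in the first coordinate, \eqref{eR} gives
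\[
|R_{k\ell}|=\frac2r\int_0^1\cos(k_1+s(\ell_1-k_1))\,\D s\ge\frac1r.
\]
The number of such pairs is of order $r^4$. Thus $\Delta_r\ge c$, while $\rho_r\to0$, and Theorem \ref{clt}(c) applies.
\end{example}

We turn to small wave vectors. A nonnegative vector $U=U_r$ is called {\em asymptotically exponential} if $\delta_m(U,E)\to0$ for all $m$. By Proposition \ref{pmethod}, this implies $U\approx E$.

\begin{corollary}\label{chyper}
In setting (II), let $S(k)\sim t\|k\|^2$ as $k\to0$. If all vectors in $K_r$ are shorter than $k_<$ and $n_rk_<^4\to0$, then the variables
\[
U_k:=\frac{|T_r(k)|^2}{\gamma t(3/8)^d\,(\|k\|^2+4\pi^2d/(3r^2))},\qquad k\in K_r,
\]
form an asymptotically exponential vector.
\end{corollary}

\begin{proof}
Since $S$ is even and has bounded fourth derivatives, Proposition \ref{pentries}(ii) applies. It gives $\BE U_k=1+O(k_<^2)$ and $|\BE\xi_k\bar\xi_\ell|\le Ck_<^2$ for $k\ne\ell$. By Proposition \ref{pcov}, $\sum_\ell|\BE\xi_k\bar\xi_\ell|^2\le C$. Hence $\Delta_r+\sum_k(\BE U_k-1)^2\le Cnk_<^4$, and $\rho_r\le Ck_<^d\to0$. The hypotheses of Proposition \ref{pdiagram} are verified in Subsection \ref{a4}, so the claim follows from \eqref{ethree}.
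\end{proof}

\begin{example}\label{exlattice}
Let $r\in\N$, and consider the perturbed lattice on the torus of side length $r$, with i.i.d.\ displacements $D_z$ distributed as $D$. For $k\in(2\pi/r)\Z^d$ with $0<\|k\|<k_<\le1$, the scattering intensity is $|T_r(k)|^2$, where
\[
T_r(k):=r^{-d/2}\sum_{z\in\{1,\dots,r\}^d}\te^{-\ti\la k,z+D_z\ra}.
\]
A common random shift of all points does not affect it. The $T_r(k)$ are centered, and
\[
\Cum(T_r(k_1),\dots,T_r(k_m))=r^{d(1-m/2)}\I\Big\{\sum_jk_j\in2\pi\Z^d\Big\}\Cum\big((\te^{-\ti\la k_j,D\ra})_{j\le m}\big).
\]
With $S(k):=1-|\BE\te^{\ti\la k,D\ra}|^2$, we obtain \eqref{R1} and $\Delta_r=0$. Center the variables in the last cumulant and apply the Cauchy--Schwarz inequality to its expression by moments. This bounds it by $C\sqrt{S(k_1)S(k_2)}$, with an additional factor $\prod_{j\ge3}\|k_j\|$ if $D$ is bounded. So \eqref{R2} holds with $\eps_k=1/(r^dS(k))$, and with $\eps_k=\|k\|^2/(r^dS(k))$ in the bounded case.

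Consider two cases: $D$ is uniform on the unit cube and $\alpha:=2$, which is model (iv) of \cite{KLH}; or $D$ is isotropic $\alpha$-stable with $\alpha\le 2$ and $\alpha<d$. In both, $S(k)=t\|k\|^\alpha(1+O(\|k\|^\alpha))$ for some $t>0$, and $\rho_r\to0$ if $k_<\to0$. By \eqref{ethree}, the vector $(|T_r(k)|^2/(t\|k\|^\alpha))_k$ is asymptotically exponential if $n_rk_<^{2\alpha}\to0$. These examples include all three classes of hyperuniformity.
\end{example}

\section{Null distribution of the likelihood ratio test}\label{s6}

For data $x_1,\dots,x_n$ and weights $\kappa_j>0$, the statistic of \cite{KLH} is
\[
\cT:=2\Big(\sup_{(s,t)\in\Theta}\cL(s,t)-\sup_{t>0}\cL(0,t)\Big),\quad
\cL(s,t):=-\sum_{j\le n}\Big(\log(s+t\kappa_j)+\frac{x_j}{s+t\kappa_j}\Big),
\]
where $\Theta:=\{(s,t):s\ge0,\ s+t\kappa_j>0\text{ for }j\le n\}$. It is unchanged if all $x_j$, or all $\kappa_j$, are multiplied by a common positive factor. We fix a sequence $1=\kappa_1\le\kappa_2\le\cdots$ such that $\kappa_j/j^\tau$ has a positive finite limit for some $\tau>0$.

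\begin{theorem}\label{tlrt}
Let $x_j=\kappa_jU_j$ for $j\le n_r$, where $n_r\to\infty$ and $U$ is asymptotically exponential. Then $\cT\overset{d}{\to}\cT_\infty$, where $\cT_\infty$ is as follows.
\begin{enumerate}
\item[(a)] If $\tau\le1/2$, then $\cT_\infty=\max(N,0)^2$ with $N$ standard normal.
\item[(b)] If $\tau>1/2$, then $\cT_\infty$ is the almost surely finite variable
\[
\cT_\infty=2\sup_{\theta\ge0}\Lambda(\theta),\qquad\Lambda(\theta):=\sum_{j\ge1}\Big(\frac{\theta E_j}{\theta+\kappa_j}-\log\Big(1+\frac\theta{\kappa_j}\Big)\Big).
\]
\end{enumerate}
In both cases, $\BP(0<\cT_\infty\le x)\le C\sqrt x$ for $x>0$.
\end{theorem}

The proof is given in Subsection \ref{a6}. The choice $U=E$ is the exponential model of \cite{KLH}. For point patterns, let $z_1,z_2,\dots$ list one vector from each pair $\pm z\in\Z^d\setminus\{0\}$, in order of length. Corollary \ref{chyper} and Example \ref{exlattice} then give the following.

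\begin{corollary}\label{clrt}
Let $x_j=|T_r(k_j)|^2$ for all $j$ with $\|k_j\|<k_<$, where $rk_<\to\infty$ and $r^dk_<^{d+2\alpha}\to0$. The conclusions of Theorem \ref{tlrt} hold with $\tau=\alpha/d$
\begin{enumerate}
\item[(i)] for the processes of Corollary \ref{chyper}, with $\alpha=2$, $k_j=6\pi z_j/r$ and $\kappa_j=(27\|z_j\|^2+d)/(27+d)$;
\item[(ii)] for the perturbed lattices of Example \ref{exlattice}, with $k_j=2\pi z_j/r$ and $\kappa_j=\|z_j\|^\alpha$.
\end{enumerate}
\end{corollary}

\begin{remark}
In case (ii), $\cT$ is exactly the statistic of \cite{KLH}. Section 7 of that paper conjectures that its limit is a mixture of an atom at zero and a gamma law with shape parameter below $1/2$; the fitted value is $0.47$. The last assertion of Theorem \ref{tlrt} excludes every such law, for all $d$ and $\alpha$. This does not call into question the numerical quality of the fit in the simulated case. For $2\alpha\le d$, however, the asymptotic $5\%$ critical value is $2.71$, rather than the value $2.38$ used in \cite{KLH}.
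\end{remark}

\section{Final remarks}

The test of \cite{KLH} involves three approximations: the exponential model, the limit law of the statistic, and the expansion of $S$ at the origin. For the processes considered here, Corollary \ref{clrt} takes all three limits jointly.

Our results have limitations. Relation \eqref{eapprox} concerns polynomial events and comes without a rate. We do not treat exponents $\alpha>2$ or the matching process simulated in \cite{KLH}. We also do not claim that the condition on $\rho_r$ in setting (III), or the condition on $k_<$ in Corollary \ref{clrt}, is optimal.

\section{Appendices}

\subsection{Proof of Proposition \ref{pcov} (covariances)}\label{a1}

Put $f:=\sum_ka_kf_k$. For the cubic taper, $\|f\|_2=\|a\|$, and \eqref{ecum} gives the upper bound. Write $f=\phi\I_{W_r}$ with $\phi$ periodic, and let $g:=\phi\I_{W_{3r}}$. Then $g(x+y)=\phi(x+y)$ for $x\in W_r$ and $y\in W_{2r}$. Since $\int_{W_r}\phi(x+y)\bar\phi(x)\,\D x=\sum_k|a_k|^2\te^{-\ti\la k,y\ra}$, we get
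\[
\Big|\Cum(\eta(g),\eta(\bar f))-\gamma\sum_k|a_k|^2S(k)\Big|\le|\nu_2|(\R^d\setminus W_{2r})\,\|a\|^2.
\]
So the cumulant has modulus at least $c\|a\|^2$ for large $r$. As $\BV\eta(g)\le C\|a\|^2$, the Cauchy--Schwarz inequality gives the lower bound.

For the Hann taper, put $\omega(v):=\prod_j(1+|v_j|)^{-2}$ and $v:=r(u-k)$. Since $\check f_k(0)=0$, \eqref{ehann} yields $|\check f_k(u)|\le Cr^{d/2}\min(1,r\|u\|)\,\omega(v)/(1+\|v\|)$. Moreover, $\|u\|/\|k\|\le1+\|v\|$ and $\|k\|/\|u\|\le1+\|v\|/(r\|u\|)$. Therefore
\begin{align}\label{eweight}
\Big(\frac{\|u\|}{\|k\|}+\frac{\|k\|}{\|u\|}\Big)|\check f_k(u)|\le Cr^{d/2}\omega(r(u-k)).
\end{align}
By \eqref{ealpha}, the first factor is at least $c(S(u)/S(k))^{\pm1/2}$. Since $\sum_k\omega(r(u-k))\le C$, the Cauchy--Schwarz inequality gives, for either sign,
\[
\int S(u)^{\pm1}\Big|\sum_ka_k\check f_k(u)\Big|^2\D u\le C\sum_k|a_k|^2S(k)^{\pm1}.
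\]
The plus sign is the upper bound. Applying the minus sign to $g:=\sum_ka_kS(k)f_k$ and using orthogonality, we find
\[
\sum_k|a_k|^2S(k)\le C\int|\check f||\check g|\le C\Big(\int S|\check f|^2\Big)^{1/2}\Big(\sum_k|a_k|^2S(k)\Big)^{1/2}.
\]
This is the lower bound.\qed

\subsection{Proof of Proposition \ref{pmethod} (method of cumulants)}\label{a2}

We use three known facts. Let $Q$ be a real polynomial of degree at most $q$ in a Gaussian vector, with $\BE Q^2=1$. Hypercontractivity \cite[Chapter 5]{Ja} states that $\|Q\|_{L^s}\le(s-1)^{q/2}$ for $s\ge2$. By \cite{CW},
\begin{align}\label{eCW}
\BP(|Q|\le x)\le C_q\,x^{1/q},\qquad x>0.
\end{align}
Finally, let $I_m$ be the multiple Wiener integral, and let $g_{m,r}$, $2\le m\le M$, be bounded families of symmetric tensors whose contractions $g_{m,r}\otimes_lg_{m,r}$, $0<l<m$, tend to zero in norm. Then every limit law of $\sum_mI_m(g_{m,r})$ is normal, possibly degenerate \cite{NP,PT}.

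For a tensor $g$ of order at least two, let $\|g\|_*$ be the maximum of $\la g,x\otimes y\ra$ over all splittings of its index positions into two non-empty sets and over unit tensors $x,y$ on these sets. A contraction is the product of a matrix with its transpose, so $\|g\otimes_lg\|\le\|g\|_*\|g\|$ for symmetric $g$.

For a symmetric tensor $a$ of order $q$, define the Appell polynomial $P_a$, linearly in $a$, by
\[
\frac{\te^{\la\theta,x\ra}}{\BE\te^{\la\theta,V\ra}}=\sum_{q\ge0}\frac1{q!}P_{\theta^{\otimes q}}(x).
\]
Its homogeneous part of degree $q$ is $\la a,x^{\otimes q}\ra$. Comparing formal power series gives, for $q\ge1$, the identities $\BE P_a(V)=0$ and
\begin{align}\label{eappell}
\BE P_a(U)=\Big\la a,\sum_\pi\bigotimes_{B\in\pi}\big(\Cum_{|B|}(U)-\Cum_{|B|}(V)\big)\Big\ra,
\end{align}
where $\pi$ runs through the partitions of $\{1,\dots,q\}$.

\begin{lemma}\label{lappell}
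(i) We have $\|P_a(V)\|_{L^2}\le C\|a\|$. Conversely, $\|a\|\le C\|P(V)\|_{L^2}$ whenever $P-P_a$ has degree less than $q$.

(ii) If $q\ge2$, $\|a\|$ is bounded and $\|a\|_*\to0$, then every limit law of $P_a(V)$ is normal.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $G$ and $\Gamma:=\Sigma^{1/2}$. If a polynomial $Q$ satisfies $\BE Q(G+z)=\sum_m\la g_m,z^{\otimes m}\ra$, then $Q(G)=\sum_mI_m(\Gamma^{\otimes m}\sym g_m)$, where $\sym$ denotes symmetrization. For $V=G$ this gives $P_a(V)=I_q(\Gamma^{\otimes q}a)$, and the lemma follows.

Now let $V=V(G)$ be quadratic. Put $\bar a(i_1,\dots,i_q):=a(\lceil i_1/2\rceil,\dots,\lceil i_q/2\rceil)$; both norms of $\bar a$ are $2^{q/2}$ times those of $a$. If $H$ is the diagonal matrix with entries $\theta_{\lceil i/2\rceil}$ and $\theta$ is small, Gaussian integration gives
\[
\frac{\BE\te^{\la\theta,V(G+z)\ra}}{\BE\te^{\la\theta,V(G)\ra}}=\exp\Big(\sum_{l\ge1}2^{l-1}z^\top H(\Sigma H)^{l-1}z\Big).
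\]
Hence $\BE P_a(V(G+z))$ is a linear combination, with coefficients depending only on $q$, of the forms
\[
\la g,z^{\otimes2b}\ra=\sum_{i_1,\dots,i_q}\bar a(i_1,\dots,i_q)\prod_{\{s,\dots,t\}}z_{i_s}\Sigma_{i_si_{s+1}}\cdots\Sigma_{i_{t-1}i_t}z_{i_t}.
\]
There is one form for each division of $\{1,\dots,q\}$ into $b$ intervals $\{s,\dots,t\}$, which we call chains. The tensor $g$ is defined by using a separate vector for each occurrence of $z$. Thus each chain has two ends, which are index positions of $g$. For the upper bound in (i) and for (ii), it suffices to show
\begin{align}\label{ekernel}
\|g\|\le C\|a\|,\qquad\|g\|_*\le C\|a\|_*\quad\text{if }q\ge2.
\end{align}

For a tensor $x$ we have $\la g,x\ra=\la\bar a,\tilde x\ra$, where $\tilde x(i_1,\dots,i_q)$ is $x$, evaluated at the end indices, times all factors $\Sigma$. Since $\sum_j\Sigma_{ij}^2\le C$, summing along the chains gives $\|\tilde x\|\le C\|x\|$. This proves the first bound.

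For the second, split the ends into a left and a right set, carrying unit tensors $x$ and $y$. Suppose first that some chain $\{s\}$ has one end on each side. For fixed $i_s=j$, the preceding argument bounds the remaining sum by $C\|\bar a_j\|\|x_j\|\|y_j\|$, where the subscript denotes the slice at $j$. We have $\|\bar a_j\|\le\|\bar a\|_*$ and $\sum_j\|x_j\|\|y_j\|\le1$, as required.

Otherwise, every chain with ends on different sides contains a factor $\Sigma$, and we cut the chain at one such factor. This splits $\{1,\dots,q\}$ into non-empty sets $L$ and $R$, and
\[
\la g,x\otimes y\ra=\sum\bar a(i_L,i_R)\,\tilde x(i_L)\,\tilde y(i_R)\prod_{\text{cuts}}\Sigma_{i_si_{s+1}}.
\]
Here $\tilde x$ and $\tilde y$ include the uncut factors, and they have bounded norms as before. Write each cut factor as $\Sigma_{ij}=\sum_l\Gamma_{il}\Gamma_{jl}$, and absorb the factors $\Gamma$ into $\tilde x$ and $\tilde y$. The result is $\sum_l\la\bar a,\tilde x_l\otimes\tilde y_l\ra$, with a multi-index $l$. Since $\sum_l\Gamma_{il}^2\le C$, we have $\sum_l(\|\tilde x_l\|^2+\|\tilde y_l\|^2)\le C$. This proves \eqref{ekernel}.

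For the converse in (i), note that the norm of a symmetric tensor is comparable to the Euclidean norm of the coefficients of its form, with constants depending only on the order. The part of degree $2q$ of $P(V(z))$ is $\sum\bar a(i_1,\dots,i_q)z_{i_1}^2\cdots z_{i_q}^2$, which has the same coefficients as the form of $\bar a$. So the top chaos component of $P(V)$ has norm at least $c\|a\|$.
\end{proof}

By (i) and downward induction, a polynomial $P$ of degree at most $q$ equals $\sum_{j\le q}P_{a_j}$ with $\|a_j\|\le C\|P(V)\|_{L^2}$. As the $\delta_m$ are bounded, \eqref{eappell} gives
\begin{align}\label{emom}
|\BE P(U)-\BE P(V)|\le C\|P(V)\|_{L^2}\max_{m\le q}\delta_m(U,V).
\end{align}

{\em Sufficiency.} Assume that all $\delta_m$ tend to zero. Fix a sequence of values $r\to\infty$ and a free ultrafilter on it. In this part, limits of bounded sequences and of tight sequences of laws are taken along the ultrafilter. Let $\cP_q$ be the space of sequences $P=(P_r)$ of polynomials of degree at most $q$ with $\|P(V)\|_{L^2}$ bounded. Give it the seminorm $\lim\|P(V)\|_{L^2}$. By hypercontractivity, multiplication maps $\cP_q\times\cP_{q'}$ continuously into $\cP_{q+q'}$. By \eqref{emom}, finitely many such sequences have the same limiting mixed moments under $U$ and $V$. In particular, the seminorm also equals $\lim\|P(U)\|_{L^2}$.

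Call a sequence $P$ {\em simple} if the limit law of $|P(V)|$ has a finite exponential moment. Let $\mathcal A$ be the real algebra generated by the simple sequences. The joint limit law under $V$ of finitely many simple sequences is determined by its moments. Hence finitely many elements of $\mathcal A$ have the same joint limit law under $U$ and $V$.

We claim that $\mathcal A\cap\cP_q$ is dense in $\cP_q$. All elements of $\cP_1$ are simple by hypercontractivity, since they have degree at most two in $G$. Let $q\ge2$, and assume the claim for smaller degrees. It suffices to approximate $P_a$ for a bounded sequence $a$ of symmetric tensors of order $q$. Modulo null sequences, these sequences form a Hilbert space with inner product $\lim\la a,a'\ra$, namely the ultraproduct. Consider the closed span of all $\sym(x\otimes y)$, where $x,y$ are bounded sequences of symmetric tensors whose orders are positive and add up to $q$. Write $a=a'+a''$ with $a'$ in this span and $a''$ orthogonal to it.

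Choosing $x,y$ to attain $\|a''\|_*$ shows that $\lim\|a''\|_*=0$. So $P_{a''}$ is simple, by Lemma \ref{lappell}(ii). By Lemma \ref{lappell}(i), $P_{a'}$ is a limit of finite sums of terms $P_{\sym(x\otimes y)}$. Each such term differs from $P_xP_y$ by an element of $\cP_{q-1}$. The induction hypothesis and the continuity of multiplication now prove the claim.

Consequently, any $P_1,\dots,P_q\in\cP_q$ have the same joint limit law under $U$ and $V$. In \eqref{eapprox} we may assume $\|P_i(V)\|_{L^2}=1$. By \eqref{eCW}, the limit law then gives no mass to the coordinate hyperplanes, so the two probabilities have the same limit. The sequence and the polynomials were arbitrary, and hence $U\approx V$.

{\em Necessity.} Assume $U\approx V$ and let $\|a\|\le1$. By \eqref{emom}, applied to $P_a^2$, the variables $P_a(U)$ and $P_a(V)$ have bounded second moments. Their Kolmogorov distance tends to zero uniformly in $a$. Thus $\BE P_a(U)\to0$ uniformly in $a$, and the sum over $\pi$ in \eqref{eappell} tends to zero in norm. Induction on $q$ gives $\delta_q(U,V)\to0$.\qed

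\subsection{Proof of Proposition \ref{pdiagram} (cumulant bounds)}\label{a3}

By \eqref{R1}, condition \eqref{R2} also holds for $m=2$, with an empty product. All weights are bounded, because $\rho_r$ is. We have $\delta_m(\xi,Z)=0$ for $m\le2$. For $m\ge3$, summing \eqref{R2} over $k_2,\dots,k_m$ gives $\delta_m(\xi,Z)^2\le Cn\rho_r^{m-2}$. This is the first bound in \eqref{ethree}.

For the second, associate a multigraph with each partition $\pi$ of the $2m$ symbols $\xi_{k_1},\xi_{-k_1},\dots,\xi_{k_m},\xi_{-k_m}$. Its vertices are the blocks, and its $j$-th edge joins the blocks containing $\xi_{k_j}$ and $\xi_{-k_j}$. By the Leonov--Shiryaev formula \cite{LS},
\begin{align}\label{eLS}
\Cum(|\xi_{k_1}|^2,\dots,|\xi_{k_m}|^2)=\sum_{\pi\text{ connected}}\ \prod_{B\in\pi}\Cum(B).
\end{align}
Singletons contribute zero, and the partitions into pairs give the corresponding cumulant of $|Z|^2$. So fix a connected $\pi$ in which all degrees are at least two and one degree is at least three.

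As long as the graph contains a cycle (possibly a loop), that cycle has a vertex of degree at least three. Mark a half-edge of the cycle at this vertex and detach it, so that it ends in a new leaf. The graph stays connected. Having a leaf, it is not itself a cycle, so the step can be repeated. In the end the unmarked edges form a spanning tree of the original graph. Every vertex retains at least two unmarked half-edges, and the number of marked edges is $m-|\pi|+1\ge2$.

Fix the wave vectors on the marked edges, and sum $\prod_B|\Cum(B)|^2$ over the others as follows. Choose a root of the tree. By \eqref{R2}, its factor is at most $C$ times the product of the weights on its marked half-edges. Treat the remaining vertices in order of their distance from the root. When a vertex is reached, the wave vector on the edge to its parent occurs only in its own factor, and only once. Summing over this wave vector with \eqref{R2} again gives at most $C$ times the weights on the marked half-edges. Finally, summation over the marked edges yields $C\rho_r^{m-|\pi|+1}\le C\rho_r^2$. This proves the second bound.

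For the third, let $m\ge2$ and $M_{k\ell}:=|\BE\xi_k\bar\xi_\ell|^2+|\BE\xi_k\xi_\ell|^2$ for $k,\ell\in K_r$. Split $M=M_0+M_1$ into its diagonal and off-diagonal parts. Both have bounded row sums, hence bounded operator norms, and $\|M_1\|^2\le\Delta_r$. The graph of a connected pairing is a cycle. The sum of its squared contributions over non-constant $(k_1,\dots,k_m)$ is therefore at most
\[
\tr M^m-\tr M_0^m\le C\|M_1\|^2,
\]
since products containing $M_1$ exactly once have trace zero. For a constant tuple $(k,\dots,k)$, the pairings that use only $\BE|\xi_k|^2$ give the cumulant of $X_k$. Every other pairing contains both $\BE\xi_k^2$ and its conjugate. As $\sum_k|\BE\xi_k^2|^4\le\Delta_r$, the third bound follows.

Proposition \ref{pmethod} now gives (a), (b) and the sufficiency in (c). For the necessity, suppose that $|\xi|^2\approx X$, and that $\Delta_r\ge c$ along a sequence. By (b), $|Z|^2\approx X$, and this persists for subsets of $K_r$. Removing one wave vector changes $\Delta_r$ by a bounded amount, so we may assume that $\Delta_r$ is also bounded. Then all $\delta_m(|Z|^2,X)$ are bounded. But $\Cov(|Z_k|^2,|Z_\ell|^2)=M_{k\ell}$ gives $\delta_2(|Z|^2,X)^2\ge\Delta_r/2$, which contradicts Proposition \ref{pmethod}.\qed

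\subsection{Proof of Theorem \ref{clt} (central limit theorem)}\label{a4}

We begin with one lemma for each of the hyperuniform settings.

\begin{lemma}\label{sumrule}
If $\eta$ has rapidly decaying cumulants and $S(0)=0$, then $|F_m(u_1,\dots,u_m)|\le C\prod_{j\le m}\|u_j\|$ for $m\ge3$.
\end{lemma}

\begin{proof}
We first show that $F_m=0$ if $u_m=0$. Let $g_1,\dots,g_{m-1}$ be real Schwartz functions. There is a centered polynomial $Q_0$ in the $\eta(g_j)$ such that $\Cum(\eta(g_1),\dots,\eta(g_{m-1}),Y)=\BE Q_0Y$ for all $Y\in L^2$. Let $Q_x$ be the same polynomial in the $\eta(g_j(\cdot-x))$. Then $\Cov(Q_0,Q_x)$ is a finite linear combination of products of cumulants. Each product has a factor involving both shifted and unshifted functions. By \eqref{ecum}, this factor is integrable in $x$, and the other factors are bounded. Hence $\BV\int_{W_r}Q_x\,\D x=O(r^d)$. On the other hand, $\BV\eta(W_r)=o(r^d)$, since $S(0)=0$. With the integrable function $\psi(z):=\int\prod_{j<m}g_j(z+y_j)\,\nu_m(\D y)$, we obtain
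\[
\int_{W_r}\int_{W_r}\psi(z-x)\,\D z\,\D x=\Cov\Big(\int_{W_r}Q_x\,\D x,\eta(W_r)\Big)=o(r^d).
\]
Thus $\int\psi=0$, and by linearity this remains true for complex $g_j$. Up to a constant, $\int\psi$ is the integral of $F_m(u_1,\dots,u_{m-1},0)\prod_{j<m}\check g_j(u_j)$ over $u_1+\dots+u_{m-1}=0$. So $F_m$ vanishes if $u_m=0$ and, by symmetry, if any of its arguments is zero.

Regard $F_m$ as a function $\Phi$ of $u_1,\dots,u_{m-1}$. It has bounded derivatives of all orders, and
\begin{align*}
\Phi(u_1,\dots,u_{m-1})&=\int_{[0,1]^{m-1}}\partial_{s_1}\cdots\partial_{s_{m-1}}\Phi(s_1u_1,\dots,s_{m-1}u_{m-1})\,\D s\\
&=B(u_1,\dots,u_{m-1})+O\Big(\max_{j<m}\|u_j\|\prod_{j<m}\|u_j\|\Big),
\end{align*}
where $B$ is a symmetric multilinear form. Since $m\ge3$, there are non-zero numbers $c_1,\dots,c_{m-1}$ with sum zero. At $u_j=sc_jv$ we have $u_m=0$, and hence $\Phi=0$. Letting $s\to0$ gives $B(v,\dots,v)=0$ for all $v$, so $B=0$ by polarization. By symmetry we may assume that $u_m$ is the longest of the $m$ vectors, and the lemma follows.
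\end{proof}

\begin{lemma}\label{ldpp}
Let $\eta$ be determinantal as in (III). For $m\ge3$ and bounded complex functions $g_j$ supported in $W_r$,
\[
|\Cum(\eta(g_1),\dots,\eta(g_m))|\le C\sqrt{\BV\eta(g_1)\BV\eta(g_2)}\prod_{j\ge3}\|g_j\|_\infty.
\]
\end{lemma}

\begin{proof}
The kernel defines a trace class operator $\mathcal K$ on $L^2(W_r)$ with $0\le\mathcal K\le1$, and $\BE\te^{\eta(g)}=\det(1+\mathcal K^{1/2}(\te^g-1)\mathcal K^{1/2})$ for bounded $g$ supported in $W_r$; see \cite{ST}. Consider the isometry $J\phi:=(\mathcal K^{1/2}\phi,(1-\mathcal K)^{1/2}\phi)$ into $L^2(W_r)\oplus L^2(W_r)$, and let functions act on this space as $g\oplus0$. Then $\BE\te^{\eta(g)}=\det A$, where $A:=J^*\te^gJ$. For $\|g\|_\infty\le1/2$, the operator norm of $A-1$ is less than $2/3$, so $\log\det A$ is analytic in $g$. Its second derivative in the directions $g_1,g_2$ is
\[
\tr(A^{-1}J^*g_1Bg_2J),\qquad B:=\te^g-\te^gJA^{-1}J^*\te^g.
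\]
Since $BJ=0$ and $J^*B=0$, we have $B=QBQ$ with $Q:=1-JJ^*$. So the derivative is bounded by $C\|Q\bar g_1J\|_{\rm HS}\|Qg_2J\|_{\rm HS}$, in terms of Hilbert--Schmidt norms. At $g=0$ we have $B=Q$, which shows that these norms are the standard deviations of $\eta(g_1)$ and $\eta(g_2)$. Now put $g=\sum_{j\ge3}z_jg_j$, and apply Cauchy's estimate on the polydisc $|z_j|\le1/(2m\|g_j\|_\infty)$.
\end{proof}

To prove the theorem, we verify the hypotheses of Proposition \ref{pdiagram}. Condition \eqref{R1} is Proposition \ref{pcov}.

In setting (I), \eqref{ecum} gives
\begin{align}\label{eholder}
|\Cum(\eta(g_1),\dots,\eta(g_m))|\le C\|g_1\|_2\|g_2\|_2\prod_{j\ge3}\|g_j\|_\infty.
\end{align}
Take $g_1=\sum_ka_kf_k/\sqrt{S(k)}$ and $g_j=f_{k_j}/\sqrt{S(k_j)}$ for $j\ge2$, and maximize over $\|a\|\le1$. This yields \eqref{R2} with $\eps_k=r^{-d}$. In setting (III), the same choice in Lemma \ref{ldpp}, together with \eqref{R1}, yields \eqref{R2} with $\eps_k=1/(r^dS(k))$.

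In setting (II), we combine \eqref{ecumF}, Lemma \ref{sumrule} and \eqref{eweight}. Since $\omega*\omega\le C\omega$,
\[
|\Cum(T_r(k_1),\dots,T_r(k_m))|\le Cr^{d(1-m/2)}\,\omega(r(k_1+\dots+k_m))\prod_{j\le m}\|k_j\|.
\]
We have $\|k\|^2\asymp S(k)$ on $K_r$. Squaring and summing over $k_1$ therefore gives \eqref{R2} with $\eps_k=r^{-d}$.\qed

\subsection{Proof of Proposition \ref{psharp} (optimality)}\label{a5}

Since $\nu_3\ne0$, the relatively open set $\{F_3\ne0\}$ is non-empty. Suppose that $S$ vanishes on an open set $O$. Then $\eta(g)$ is almost surely constant whenever $\check g$ is smooth with compact support in $O$, and \eqref{ecumF} gives $F_3=0$ for $u_1\in O$. So the sets $\{S(u_i)=0\}$ are nowhere dense in $\{F_3\ne0\}$. We can therefore choose $u_1+u_2+u_3=0$ such that $F_3(u_1,u_2,u_3)\ne0$, all $S(u_i)$ are positive, and the six vectors $\pm u_i$ are distinct.

Choose $u_{i,r}\in(2\pi/r)\Z^d$ with sum zero and $u_{i,r}\to u_i$. Let $K_r$ be the union of the three sets $u_{i,r}+(2\pi/r)\{-L,\dots,L\}^d$, where $L\le\eps r$. For small fixed $\eps$ and large $r$, these sets and their negatives are disjoint, and \eqref{epos} holds. There are at least $cn^2$ triples $(k_1,k_2,k_3)$ with one entry from each set and sum zero, and $|F_3|\ge c$ on them. By \eqref{ecum} and dominated convergence, uniformly in $\ell_j\in(2\pi/r)\Z^d$,
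\begin{align}\label{eres}
r^{d(m/2-1)}\Cum(T_r(\ell_1),\dots,T_r(\ell_m))=\I\Big\{\sum_j\ell_j=0\Big\}F_m(\ell_1,\dots,\ell_m)+o(1).
\end{align}
Hence $\delta_3(\xi,Z)^2\ge cn^2r^{-d}$.

Next, apply \eqref{eLS} to one of the triples. The partition into $\{k_1,k_2,k_3\}$ and $\{-k_1,-k_2,-k_3\}$ contributes at least $cr^{-d}$. The partition with one block contributes $O(r^{-2d})$. Any other connected partition with block sizes $(3,3)$ or $(4,2)$ has a block with non-zero sum, and it contributes $o(r^{-d})$ by \eqref{eres}. Hence $\delta_3(|\xi|^2,|Z|^2)^2\ge cn^2r^{-2d}$.

Take $L=\lfloor\sqrt r\rfloor$ for the first assertion and $L=\lfloor\eps r\rfloor$ for the second. In each case the relevant $\delta_m$ are bounded by \eqref{ethree}, while $\delta_3$ does not tend to zero. Proposition \ref{pmethod} completes the proof.

For the second choice, $|\xi|^2\approx X$ fails as well if $d\le3$ and Proposition \ref{pentries}(i) applies with $p=1$. Indeed, the pairings contribute $O(r^{-3})$ at each triple. They contribute $o(r^{-3})$ if we choose the $u_i$, as we may, and $\eps$ so that the six sets are separated in every coordinate and $d\ge2$. This is because the inner integral in \eqref{eR} is then $O(1)$ uniformly in $y$, being minus a product of $d$ bounded one-dimensional integrals. In all cases the pairings contribute $o(r^{-d})$, so $\delta_3(|\xi|^2,X)\ge c$. Since $\Delta_r\le Cnr^{-3}$ is bounded, Proposition \ref{pmethod} applies again.\qed

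\subsection{Proof of Theorem \ref{tlrt} (null distribution)}\label{a6}

Put $Y_j:=U_j-1$. We use only $U\ge0$, $U\approx E$, and the bound
\begin{align}\label{eL2}
\BE\la y,Y\ra^2\le C\|y\|^2,\qquad y\in\R^n,
\end{align}
which follows from $\delta_1(U,E)+\delta_2(U,E)\to0$.

\medskip\noindent{\em Step 1: two maximal bounds.} Let
\[
M:=\max_{i\le n}\Big|\sum_{j\le i}Y_j\Big|,\qquad\mu:=\min_{i\le n}\frac1i\sum_{j>n-i}U_j.
\]
Apply \eqref{eL2} at finitely many equally spaced values of $i$, and use that the partial sums of $U$ are monotone. This gives $M/n\to0$ in probability. The average of the last $2^l$ variables $U_j$ is below $1/2$ with probability at most $C2^{-l}$. So $\mu\ge\min(1/4,2^{-l}U_n)$ with probability at least $1-C2^{-l}$, by summation over the larger exponents. As $U_n\overset{d}{\to}E_1$, we get $\limsup\BP(\mu<1/A)\to0$ as $A\to\infty$.

\medskip\noindent{\em Step 2: the region $s>t\kappa_n$.} The numbers $a_j:=\kappa_j/(s+t\kappa_j)$ are positive and non-decreasing, and
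\[
\cL(s,t)-\cL(0,1)=\sum_j\big(\log a_j+(1-a_j)U_j\big).
\]
Let $A\ge2$, assume $\mu\ge1/A$, and put $a_j':=\min(a_j,A)$. Then $\log(a_j/a_j')\le(a_j-a_j')/A$. Since $a_j-a_j'$ is non-decreasing, summation by parts gives $\sum_j(a_j-a'_j)(1/A-U_j)\le0$. So replacing $a_j$ by $a_j'$ does not decrease the sum. Summing by parts once more, we obtain
\[
\cL(s,t)-\cL(0,1)\le-\sum_j(a_j'-1-\log a_j')+3AM.
\]
If $s>t\kappa_n$, then $a_j\ge2a_i$ whenever $\kappa_i\le\kappa_n/4$ and $\kappa_j\ge3\kappa_n/4$. Both index sets have at least $cn$ elements, and on one of them all $a'_j$ lie outside $(2^{-1/2},2^{1/2})$. So the right-hand side is at most $-cn+3AM$. By Step 1, with probability tending to one this region does not affect $\cT$.

\medskip\noindent{\em Step 3: the profile likelihood.} In the remaining region, $t>0$ and $\theta:=s/t\in[0,\kappa_n]$. Put $w_j(\theta):=\theta/(\theta+\kappa_j)$, let $\bar w$ be the average of $w_1,\dots,w_n$, and set
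\[
v_j:=w_j-\bar w,\qquad b_j:=\frac{v_j}{1-\bar w}.
\]
Maximizing over $t$ for fixed $\theta$ shows that, with probability tending to one, $\cT=2\max_{[0,\kappa_n]}\Lambda_n$, where
\[
\Lambda_n(\theta):=\sum_j\log(1-b_j)-n\log\Big(1-\frac{\la b,Y\ra}{\sum_jU_j}\Big).
\]
Since $1-w_j\ge\kappa_j/(2\kappa_n)$, we have $1-\bar w\ge c$. The $b_j$ are thus bounded and monotone in $j$, so $|\la b,Y\ra|\le CM$. Using $\sum_jb_j=0$, we get, uniformly in $\theta$,
\begin{align}\label{eprofile}
\Lambda_n=(1+o_\BP(1))\la b,Y\ra-D,\qquad D:=-\sum_j(\log(1-b_j)+b_j)\ge c\|v\|^2.
\end{align}

\medskip\noindent{\em Step 4: localization.} Put $\sigma(\theta):=\|v(\theta)\|$, so that $\sigma^2=(2n)^{-1}\sum_{i,j}(w_i-w_j)^2$. The identity $\theta(w_i-w_j)'=(w_i-w_j)(1-w_i-w_j)$ gives $\|\theta v'(\theta)\|\le\sigma(\theta)$. Hence $\sigma$ varies by a factor of at most two on $[\theta,2\theta]$. By \eqref{eL2} and integration of the derivative, the supremum of $|\la v,Y\ra|$ over this interval has $L^2$-norm at most $C\sigma(\theta)$. Let $\Omega_r$ be the event that the $o_\BP(1)$ term in \eqref{eprofile} is uniformly at most $1/2$ in modulus. Then
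\begin{align}\label{edyadic}
\BP\big(\Omega_r,\ \Lambda_n>0\text{ somewhere in }[\theta,2\theta]\cap[0,\kappa_n]\big)\le C\sigma(\theta)^{-2}.
\end{align}
Let $4\le\theta\le\kappa_n$. There are at least $c\theta^{1/\tau}$ indices with $w_i\ge4/5$, and at least $cn$ indices with $w_j\le2/3$. So $\sigma(\theta)^2\ge c\theta^{1/\tau}$. Summing \eqref{edyadic} over dyadic intervals gives, for $A\ge4$,
\begin{align}\label{eloc}
\limsup\BP\Big(\max_{[A,\kappa_n]}\Lambda_n>0\Big)\le CA^{-1/\tau}.
\end{align}

\medskip\noindent{\em Step 5: the case $\tau>1/2$.} Here $\sum_j\kappa_j^{-2}<\infty$. Uniformly on $[0,A]$, we have $\sqrt n\,\bar w\to0$ and $b\to(w_j)_{j\ge1}$ in $\ell^2$. Also $b_j\le w_j\le A/(1+A)$. Hence $D\to-\sum_{j\ge1}(\log(1-w_j)+w_j)$ and $\bar w\sum_jY_j=o_\BP(1)$, both uniformly. As $|w_j'|\le1/\kappa_j$, \eqref{eL2} yields
\[
\BE\sup_{\theta\le A}\Big|\sum_{l<j\le n}w_j(\theta)Y_j\Big|\le CA\Big(\sum_{j>l}\kappa_j^{-2}\Big)^{1/2}.
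\]
The same bound for $E_j-1$ shows that the series $\Lambda$ converges locally uniformly in probability. Since $(U_1,\dots,U_l)\overset{d}{\to}(E_1,\dots,E_l)$, we conclude that $\Lambda_n\overset{d}{\to}\Lambda$ in $C[0,A]$. By the portmanteau theorem and \eqref{eloc}, $\BP(\sup_{\theta\ge A}\Lambda>0)\le CA^{-1/\tau}$. As $\Lambda_n(0)=\Lambda(0)=0$, letting $A\to\infty$ proves (b).

\medskip\noindent{\em Step 6: the case $\tau\le1/2$.} Put $J:=\|v'(0)\|$. Then
\[
J^2=\frac1{2n}\sum_{i,j}(\kappa_i^{-1}-\kappa_j^{-1})^2\ge c\sum_{\kappa_i\le\kappa_n/4}\kappa_i^{-2}\to\infty.
\]
From $w_i-w_j=\theta(\kappa_i^{-1}-\kappa_j^{-1})(1-w_i)(1-w_j)$ we get $\sigma(\theta)\ge J\theta/(1+\theta)^2$. By \eqref{edyadic}, the probability that $\Lambda_n$ is positive somewhere in $[A'/J,A]$ is at most $C_A/A'^2+o(1)$. It therefore suffices to consider $\theta=z/J$ with $0\le z\le A'$.

We have $w_j'(\theta)=g(1/\kappa_j)$ with $g(x):=x/(1+\theta x)^2$, and $|g'-1|\le4\theta$ on $[0,1]$. Comparing pairwise differences gives $\|v'(\theta)-v'(0)\|\le4\theta J$. Let $e:=v'(0)/J$. By integration and \eqref{eL2}, both $\sup_z\|v(z/J)-ze\|$ and $\BE\sup_z|\la v(z/J)-ze,Y\ra|$ are $O(1/J)$. Moreover, $\bar w$ and $\max_j|b_j|$ are $O(1/J)$. So \eqref{eprofile} becomes
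\[
\Lambda_n(z/J)=z\la e,Y\ra-z^2/2+o_\BP(1),
\]
uniformly in $z\le A'$. Since $\max_j|e_j|\le1/J$, Lindeberg's theorem and $U\approx E$ give $\la e,Y\ra\overset{d}{\to}N$. Maximizing over $z$, and letting first $A'$ and then $A$ tend to infinity, proves (a).

\medskip\noindent{\em Step 7: small values of $\cT_\infty$.} The last assertion is clear in case (a). In case (b), the function $\Lambda^0:=\Lambda-w_1E_1$ depends only on $E_2,E_3,\dots$ and vanishes at zero. Its derivative at zero is $-1+\sum_{j\ge2}(E_j-1)/\kappa_j$, and its second derivative is bounded by $1+\sum_{j\ge2}(1+2E_j)\kappa_j^{-2}$. So $H:=-\Lambda^0/w_1$ is Lipschitz on $(0,1]$, with an integrable constant $L\ge1$ that is independent of $E_1$. We have $\Lambda=w_1(E_1-H)$, and hence $\cT_\infty>0$ if and only if $E_1>H_*:=\inf_{\theta>0}H(\theta)$.

Suppose that $E_1>H_*+\delta$ with $\delta\le1$. Choose $\theta_0$ with $E_1-H(\theta_0)>\delta$. At $\theta:=\max(\theta_0,\delta/(2L))$ we have $E_1-H(\theta)\ge\delta/2$ and $w_1(\theta)\ge\delta/(3L)$. Thus $\cT_\infty\ge\delta^2/(3L)$. Taking $\delta=2\sqrt{Lx}$ gives
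\[
\BP(0<\cT_\infty\le x\mid E_2,E_3,\dots)\le2\sqrt{Lx},
\]
a bound that is trivial if $\delta>1$. Taking expectations completes the proof.\qed

\end{document}
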